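# The Price of Covariate-Only Weights in Stein-Type Sufficient Dimension Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Sufficient dimension reduction based on Stein's lemma weights each response by an estimated score and extracts the central subspace from the resulting cross-moment matrix. We study how much a better choice of weights can achieve. We allow all weights computed from the covariates, which covers every score estimator and any amount of unlabeled data. There are $n$ labels and $p$ predictors, the structural dimension $r$ is fixed, and the links are $\beta$-Hölder with $\beta\ge2$.

For stationary ergodic predictors with finite variance, the worst-case mean squared error is asymptotically at least $r\mathcal Ip/n$ as $p\to\infty$ and $n/p\to\infty$, where $\mathcal I$ is the Fisher information per coordinate. For i.i.d. coordinates that are sub-Gaussian with sub-Gaussian score, the true score attains this order, and the constant is sharp in the limit of nearly linear links. For uniform predictors on the cube, large $p$ and all $n\ge p$, the best root mean squared error has exact order
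$$\min\left\{\Big(\frac pn\Big)^{\frac{\beta+1}{2\beta+3}},\ \frac{p}{\sqrt{n\ln(e+p^{2\beta+6}/n)}}\right\}.$$
The lower bounds hold for links arbitrarily close to linear. For such links on the cube, weights that may use earlier labels attain $\sqrt{p/n}$. Covariate-only weights can therefore cost a factor of order $p$ in the number of labels.

**Highlights**

- lower bounds that hold for all score estimators, with or without data splitting
- the Fisher information as an unavoidable factor in the error
- an exact rate on the cube, including a logarithmic phase

## 1. Introduction

Sufficient dimension reduction (SDR) looks for a few linear combinations $B^\top x$ of the predictors that carry all their information about a response $y$. The smallest such column space $\mathcal S(B)$ is the central subspace (CS). We work in the multi-response multi-index model
$$y=\mathcal F(B^\top x)+\epsilon,\qquad \epsilon\perp\!\!\!\perp x,\tag{1}$$
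where $x\in\mathbb R^p$, $y\in\mathbb R^q$, $B\in\mathbb R^{p\times r}$, and the link $\mathcal F=(f_1,\dots,f_q)^\top$ is unknown.

Let $s$ be the negative gradient of the log-density of $x$. By Stein's lemma, the columns of $\mathbb E\{s(x)y^\top\}$ lie in the CS. Tian (2026), building on Tian, Wu and Feng (2025), estimates the CS by the leading left singular vectors of $n^{-1}\sum_i\widehat s(x_i)y_i^\top$. The score estimator $\widehat s$ is a kernel method or a neural network, trained on the labeled covariates, the unlabeled ones, or both. Corollary 1 of that paper bounds the error of the split version by the score error plus $\sqrt{rp/n}$, up to logarithms and a factor that grows with the sub-Gaussian norm of $\widehat s$.

The score can be very large for skewed or nearly truncated predictors, and one might hope that a regularized or coupled estimate would avoid this cost. Three lines of earlier work bear on this question.

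The first analyzes particular weights. The weight $x$ is valid under the linearity condition (Li and Duan, 1989), and its bias for independent non-Gaussian predictors is bounded by Ai et al. (2014) and Goldstein and Wei (2019). Score weights go back to Stoker (1986) and were studied in high dimension by Yang, Balasubramanian and Liu (2017). Yuan et al. (2023) use a known density ratio. Closest to our question, Newey and Stoker (1993) study the efficiency of weighted average derivative estimators in fixed dimension. These works do not give lower bounds over all weights, including biased and sample-dependent ones.

The second concerns minimax lower bounds. Those for the CS (Lin et al., 2021; Huang, Tian and Lin, 2023) apply to all estimators and have order $\sqrt{p/n}$ at fixed rank and signal strength, so they do not detect a loss specific to weighting. Those for score estimation (Wibisono, Wu and Yang, 2024) do not apply once the design law is known.

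The third is the theory of minimax linear estimation (Donoho, 1994). Our estimators start from a linear statistic, but their target is a subspace and ridge functions do not form a convex class.

We prove a general lower bound for covariate-only weights. Its input is a divergence-free vector field that approximates the identity map under the design law. One such field shows that the Fisher information cannot be removed from the error. A multiscale field, together with new weights, gives the exact rate on the cube.

Section 2 defines the model and the estimators. Section 3 states the results, and Section 4 discusses their limitations. All proofs are in the Appendix.

## 2. Methodology

### 2.1 Notation

We write $n$ and $n_u$ for the numbers of labeled and unlabeled observations, all independent. The matrices $X$ and $Y$ have rows $x_i^\top$ and $y_i^\top$, $i\le n$. For a generic vector $x$, the symbol $x_j$ denotes a coordinate.

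A frame is a $p\times r$ matrix with orthonormal columns, and $\operatorname{SVD}_r(M)$ is a frame of $r$ leading left singular vectors of $M$. For frames $A$ and $B$, let
$$d(A,B)=\|(I-BB^\top)A\|_F\le\sqrt r.$$
This loss is symmetric. The Procrustes distance used by Tian (2026) lies between $d$ and $\sqrt2\,d$.

The norm $\|g\|_{C^\beta}$ is the largest of the sup-norms of the partial derivatives of order at most $\lceil\beta\rceil-1$ and the Hölder constants, with exponent $\beta-\lceil\beta\rceil+1$, of those of top order.

### 2.2 The Model

Fix $r\ge1$, $\beta\ge2$, $L\ge2$, $0<\kappa\le1/2$ and $0<\eta\le1/(4r)$. Constants $c,C,p_0$ depend only on these quantities unless stated otherwise. The number of responses $q\ge r$ is arbitrary.

**Assumption 1 (The class $\mathcal P$).** Model (1) holds with a frame $B$. For all $j$ and $l$,
$$|f_j(0)|\le L,\qquad \|\partial_lf_j\|_{C^{\beta-1}}\le L,\qquad \mathbb E\epsilon_j=0,\qquad \mathbb E\epsilon_j^2\le1.$$
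The $r\times q$ matrix $M_1$ with columns $\mathbb E\nabla f_j(B^\top x)$ satisfies $\sigma_r(M_1)\ge\kappa\sqrt{q/r}$.

The last condition is the identifiability condition of Tian (2026). As in that paper, the noise components may be dependent.

Our lower bounds use only the *nearly linear* class $\mathcal N_\eta$, in which
$$f_j(z)=z_j+g_j(z),\quad \|g_j\|_{C^\beta}\le\eta\quad(j\le r),\qquad (\epsilon_1,\dots,\epsilon_r)\sim N(0,I_r),$$
and $y_j=y_{j-r}$ for $j>r$. Here $\sigma_r(M_1)\ge\frac34\lfloor q/r\rfloor^{1/2}\ge\frac12\sqrt{q/r}$, so $\mathcal N_\eta\subset\mathcal P$.

### 2.3 Estimation of the CS

#### 2.3.1 Stein-Type Estimators

A *Stein-type estimator* has the form
$$\widehat B=\operatorname{SVD}_r(T^\top Y)=\operatorname{SVD}_r\Big(\sum_{i=1}^nt_iy_i^\top\Big).\tag{2}$$
The weight matrix $T\in\mathbb R^{n\times p}\setminus\{0\}$ is any measurable function of the labeled covariates, the unlabeled covariates and independent randomness. It may depend on the design law and on the constants of the class.

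All six configurations in Tian (2026) have this form. So do the true-score estimator and the SVD of the least squares or ridge coefficient matrix. For a fixed design law and a class $\mathcal C$, define
$$\mathcal R(\mathcal C)=\inf_T\sup_{\mathcal C}\{\mathbb E\,d^2(\widehat B,B)\}^{1/2}.$$
The expectation includes the covariates, so the least favorable parameter cannot depend on the sample.

#### 2.3.2 Weights for the Cube

Choose a smooth function $\psi$ on $[0,\infty)$, supported in $[0,1)$, with $\psi(0)=-1$ and $\int_0^1s^k\psi(s)\,ds=0$ for $0\le k<\lceil\beta\rceil$. For $h\le1/2$, put $\delta_h(s)=\psi\{(1-|s|)/h\}$ on $[-1,1]$. Define
$$t^{0,h}_j=-\delta_h'(x_j),\qquad t^{1,h}_j=-\delta_h'(x_j)\Big\{1+\sum_{l\ne j}\delta_h(x_l)\Big\},\qquad t^{\infty,h}_j=-\delta_h'(x_j)\prod_{l\ne j}\{1+\delta_h(x_l)\}.$$
Depending on $n$, we take $t_i=t(x_i)/n$, where $t$ is the first field, an average of the second over dyadic $h$, or the third.

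#### 2.3.3 Weights That Use Earlier Labels

For comparison, suppose the design law is known and centered, with covariance $\tau I$. Given a frame $A$, let
$$\widetilde x=x-\mathbb E(x\mid A^\top x),\qquad \Gamma=\mathbb E\widetilde x\widetilde x^\top,\qquad t_A(x)=\tau^{-1}AA^\top x+\Gamma^+\widetilde x,$$
where $\Gamma^+$ is the pseudoinverse.

Start from any frame. Take disjoint batches of sizes $\lfloor2^{-k}n\rfloor$ for $k=\lfloor\log_2(n/p)\rfloor,\dots,1$. On each batch, replace $A$ by $\operatorname{SVD}_r\{\sum_it_A(x_i)y_i^\top\}$, using the first $r$ responses. Call the result $\widehat B^{\rm seq}$. Iterative reweighting is in the spirit of Hristache et al. (2001), and the centering is the one used by Ma and Zhu (2012).

## 3. Theoretical Analysis

We first give a lower bound for an arbitrary design, then apply it to stationary designs and to the cube. We finish with the estimator of Section 2.3.3.

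The idea is as follows. If (2) is accurate for every link, then $\sum_i(t_i^\top v)\cos(\omega^\top x_i+\phi)$ is small whenever $v\perp\omega$. Superpositions of the fields $v\cos(\omega^\top x+\phi)$ give divergence-free fields $W$. Hence the signal $\sum_it_i^\top x_i$ is nearly unchanged when $x$ is replaced by $x-W(x)$. If $x-W(x)$ is small, the weights must be large, and they amplify the noise. This resembles Thomson's principle in potential theory (Pólya and Szegő, 1951).

We measure complexity by the Fourier norms of Barron (1993),
$$|w|_s=\int(1+\|\omega\|)^s\|\widehat w(\omega)\|\,d\omega,\qquad\text{where } w(x)=\int \widehat w(\omega)e^{i\omega^\top x}d\omega.$$

**Proposition 1 (General lower bound).** Let $w\in C_c^\infty(\mathbb R^k,\mathbb R^k)$ be divergence-free, and let $p\ge2(k+r)$. Let $\pi$ be a random $k$-tuple of distinct indices with $\mathbb P(j\in\pi)\le2k/p$ for every $j\le p$. Put
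$$W(x)=p\,\mathbb E_\pi\sum_{l=1}^kw_l(x_\pi)e_{\pi_l},\qquad \vartheta^2=p^{-1}\mathbb E\|x-W(x)\|^2 .$$
For any design with finite second moments, the maximal root mean squared error $R$ of any Stein-type estimator over $\mathcal N_\eta$ satisfies
$$1-\frac Cp\le\sqrt{\frac n{rp}}\;R\,\big(\vartheta+CR|w|_0\big)+CR\,(1+|w|_\beta),\tag{3}$$
where $C$ may also depend on $k$.

**Assumption 2 (Stationary design).** The predictor is $x=(x_1,\dots,x_p)$, where $(x_j)_{j\in\mathbb Z}$ is a fixed stationary ergodic sequence with finite variance.

This covers all four designs simulated by Tian (2026). Following the variational definition in Huber (1981), define $\mathcal I\in(0,\infty]$ by
$$1/\mathcal I=\inf\big\{\mathbb Eu^2:\ \mathbb E\,\partial_0u=1\big\}.\tag{4}$$
The infimum runs over all $K$ and all smooth compactly supported functions $u(x_{-K},\dots,x_K)$. If the finite-dimensional densities are weakly differentiable with square-integrable scores, then $\mathcal I=\lim_p\mathbb E\|s(x)\|^2/p$ (see Appendix A.3).

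**Theorem 1 (The Fisher information is unavoidable).** Let Assumption 2 hold, and let $p\to\infty$ and $n/p\to\infty$, with $q\ge r$ and $n_u$ arbitrary.

1. We have $\liminf\,(n/p)\mathcal R^2(\mathcal N_\eta)\ge r\mathcal I$.
2. Suppose also that the coordinates are i.i.d. with mean zero, variance one and an absolutely continuous density, and that $x_j$ and $s_j(x)$ are sub-Gaussian. Then
$$\limsup\frac np\mathcal R^2(\mathcal P)\le C\mathcal I,\qquad \limsup\frac np\mathcal R^2(\mathcal N_\eta)\le(1+C_r\eta)\,r\mathcal I,$$
where $C_r$ depends only on $r$. The true-score estimator attains the first bound.

**Remark 1.** In the setting of part 2, no choice of kernel, architecture, regularization or training set improves on the true score by more than a constant factor, and this factor does not depend on the design.

For independent coordinates, the classical benchmark of the linear model is $rp/\{n\operatorname{Var}(x_1)\}$. Part 1 exceeds it by the factor $\mathcal I\operatorname{Var}(x_1)$, however small $\eta>0$ is. If $\ln x_j\sim N(0,\sigma^2)$, this factor equals $(1+\sigma^{-2})e^{3\sigma^2}(e^{\sigma^2}-1)$. At the value $\sigma=1.5$ used by Tian (2026), it is about $10^4$. This is a limiting statement, and it need not describe the sample sizes simulated there.

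When $\mathcal I=\infty$, part 1 rules out the rate $\sqrt{p/n}$. The next theorem finds the correct rate in the basic example. Define
$$\rho_{n,p}=\min\left\{\Big(\frac pn\Big)^{\frac{\beta+1}{2\beta+3}},\ \frac{p}{\sqrt{n\ln(e+p^{2\beta+6}/n)}}\right\}.$$

**Theorem 2 (Exact rate on the cube).** Let $x$ be uniform on $[-1,1]^p$. For all $n\ge p\ge p_0$, $q\ge r$ and $n_u\ge0$,
$$c\rho_{n,p}\le\mathcal R(\mathcal N_\eta)\le\mathcal R(\mathcal P)\le C\rho_{n,p}.$$
The weights of Section 2.3.2 attain the upper bound.

**Remark 2.** For $\beta=2$, the rate is $(p/n)^{3/7}$ until $n\asymp p^8/\ln^7p$. It is then $p/\sqrt{n\ln(e+p^{10}/n)}$, which has order $p/\sqrt n$ once $n\ge p^{10}$.

The lower bound does not depend on the discontinuity of the density. For each $p$, its proof uses finitely many bounded continuous fields $W$, and the design enters (3) only through $\vartheta$. It therefore persists after convolution with a sufficiently narrow Gaussian, of width depending on $p$. The resulting density is smooth and positive.

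**Theorem 3 (Using earlier labels).** Let the design law be known, centered and log-concave, with covariance $\tau I$ for some $\tau\in[1/3,1]$. There is $\eta_0(r)>0$ such that, for $\eta\le\eta_0(r)$ and $n\ge p>r$,
$$\sup_{\mathcal N_\eta}\{\mathbb E\,d^2(\widehat B^{\rm seq},B)\}^{1/2}\le C\sqrt{p/n}.$$

**Remark 3.** This bound does not involve the Fisher information, and it covers the cube. There, on the same class $\mathcal N_\eta$, accuracy $\varepsilon\le p^{-\beta-2}$ requires order $p^2/\varepsilon^2$ labels for the best Stein-type estimator. Order $p/\varepsilon^2$ labels suffice for $\widehat B^{\rm seq}$.

## 4. Limitations and Future Work

First, the lower bounds concern estimators of the form (2). They do not cover nonlinear transformations of the responses or thresholding of the cross-moment matrix. The dimension $r$ is fixed. For $q>r$, the hard instances repeat responses together with their noise, so they do not determine the rate for many responses with independent noise.

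Second, we match the bound of Theorem 1 only for independent coordinates. Theorem 3 serves as a comparison: it assumes a known design and nearly linear links, and we make no claim about its computational cost.

## References

- Ai, A., Lapanowski, A., Plan, Y., Vershynin, R. (2014). One-bit compressed sensing with non-Gaussian measurements. *Linear Algebra Appl.* 441.
- Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39.
- Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.
- Goldstein, L., Wei, X. (2019). Non-Gaussian observations in nonlinear compressed sensing via Stein discrepancies. *Inf. Inference* 8.
- Hristache, M., Juditsky, A., Polzehl, J., Spokoiny, V. (2001). Structure adaptive approach for dimension reduction. *Ann. Statist.* 29.
- Huang, D., Tian, S., Lin, Q. (2023). Sliced inverse regression with large structural dimensions. arXiv:2305.04340.
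- Huber, P. J. (1981). *Robust Statistics*. Wiley.
- Kim, A. K. H., Samworth, R. J. (2016). Global rates of convergence in log-concave density estimation. *Ann. Statist.* 44.
- Li, K.-C., Duan, N. (1989). Regression analysis under link violation. *Ann. Statist.* 17.
- Lin, Q., Li, X., Huang, D., Liu, J. S. (2021). On the optimality of sliced inverse regression in high dimensions. *Ann. Statist.* 49.
- Ma, Y., Zhu, L. (2012). A semiparametric approach to dimension reduction. *J. Amer. Statist. Assoc.* 107.
- Newey, W. K., Stoker, T. M. (1993). Efficiency of weighted average derivative estimators and index models. *Econometrica* 61.
- Pólya, G., Szegő, G. (1951). *Isoperimetric Inequalities in Mathematical Physics*. Princeton University Press.
- Stoker, T. M. (1986). Consistent estimation of scaled coefficients. *Econometrica* 54.
- Tian, Y. (2026). Sufficient dimension reduction via generalized Stein's lemma. arXiv:2608.15121.
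- Tian, Y., Wu, S., Feng, L. (2025). Nonlinear multiple response regression and learning of latent spaces. arXiv:2503.21608.
- Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*. Cambridge University Press.
- Wibisono, A., Wu, Y., Yang, K. Y. (2024). Optimal score estimation via empirical Bayes smoothing. arXiv:2402.07747.
- Yang, Z., Balasubramanian, K., Liu, H. (2017). High-dimensional non-Gaussian single index models via thresholded score function estimation. *ICML*.
- Yuan, G., Xu, M., Kpotufe, S., Hsu, D. (2023). Efficient estimation of the central mean subspace via smoothed gradient outer products. arXiv:2312.15469.

## Appendix A. Proofs of Main Results

Throughout, $Q=I-BB^\top$.

### A.1 Technical Lemmas

**Lemma 1.** If $J$ has rank $r$ and $\widehat B=\operatorname{SVD}_r(\widehat M)$, then $d(\widehat B,B)\le2\|\widehat M-BJ\|_F/\sigma_r(J)$. The factor 2 may be dropped if $\widehat M$ has rank at most $r$.

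**Lemma 2.** Suppose that, for every parameter in $\mathcal P$ and each of its links $f=f_j$, a vector field $t$ satisfies
$$\|Q\,\mathbb E\{t(x)f(B^\top x)\}\|\le b,\qquad \mathbb E\{\|t(x)\|^2(1+\|B^\top x\|^2)\}\le V,$$
$$\|B^\top\mathbb E\{t(x)f(B^\top x)\}-\mathbb E\nabla f(B^\top x)\|\le\kappa/(2\sqrt r).\tag{5}$$
Then the weights $t_i=t(x_i)/n$ have root mean squared error at most $C(b+\sqrt{V/n})$ on $\mathcal P$. If they all vanish, they may be replaced by any nonzero matrix.

**Lemma 3.**

(a) Let $\zeta\in\mathbb R^r$ be centered and log-concave, with possibly singular covariance $\Sigma$. For every bounded $C^1$ function $\varphi$ with bounded gradient, $\|\Sigma^{1/2}\mathbb E\nabla\varphi(\zeta)\|\le C_r\|\varphi\|_\infty$.

(b) If $(z,\zeta)\in\mathbb R^r\times\mathbb R$ is isotropic and log-concave, then $\mathbb E\operatorname{Var}(\zeta\mid z)\ge c_r$.

### A.2 Proof of Proposition 1

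In $\mathcal N_\eta$, the matrix $T^\top Y$ has rank at most $r$, so all its columns lie in $\mathcal S(\widehat B)$. This is the only property of the SVD that we use. We keep only the first $r$ columns of $Y$.

Condition on $(X,T)$, whose law does not depend on the parameter. Write
$$T^\top X=\gamma I+G,\qquad \operatorname{tr}G=0,\qquad \nu^2=\|G\|_F^2/p+\|T\|_F^2>0.$$

**Step 1: linear links.** Take $g_j=0$ and a uniformly random frame $B$. Let $R_0^2$ be the conditional mean of $d^2=d^2(\widehat B,B)$ over $B$ and the noise matrix $E$. Then
$$T^\top Y=\gamma B+N,\qquad N=GB+T^\top E.$$
Second and fourth moments of spherical and Gaussian vectors give $\mathbb E\|N\|_F^2=r\nu^2$ and $\mathbb E\|N\|_F^4\le C\nu^4$.

Since $\operatorname{tr}G=0$, distinct columns $b,b'$ of $B$ satisfy
$$\mathbb E(b^\top Gb)^2\le\frac{2\|G\|_F^2}{p(p+2)},\qquad \mathbb E(b'^\top Gb)^2\le\frac{\|G\|_F^2}{p(p-1)}.$$
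Also $\mathbb E\|B^\top T^\top E\|_F^2=r^2\|T\|_F^2/p$. Hence $\mathbb E\|QN\|_F^2\ge(1-C/p)r\nu^2$.

Because $T^\top Y=\widehat B\widehat B^\top T^\top Y$, we have $\|QN\|_F\le d\,(|\gamma|+\|N\|_F)$. Multiply by $\|QN\|_F\le\|N\|_F$ and apply the Cauchy–Schwarz inequality. This gives
$$(1-C/p)r\nu^2\le|\gamma|R_0\sqrt r\,\nu+CR_0\nu^2.$$
With $\Delta=1-C/p-CR_0$, it follows that
$$\Delta\,\nu\le|\gamma|R_0/\sqrt r.\tag{6}$$
Suppose for now that $\Delta>0$. Then $\gamma\ne0$, and we rescale $T$ so that $\gamma=1$.

**Step 2: nonlinear links.** Since $w$ is divergence-free, the real and imaginary parts of $\widehat w(\omega)$ are orthogonal to $\omega$. Therefore
$$w(x)=\int v\cos(\omega^\top x+\phi)\,\mu(d\alpha),\qquad\alpha=(\omega,\phi,v),$$
for a positive measure $\mu$ on triples with $\omega\ne0$, $\|v\|=1$ and $v\perp\omega$. It satisfies $\int(1+\|\omega\|)^s\,d\mu\le2|w|_s$.

Fix $\alpha$ and draw $\pi$. Write $\omega_\pi,v_\pi\in\mathbb R^p$ for the vectors $\omega,v$ placed in the coordinates $\pi$. Draw $r-1$ further distinct indices uniformly outside $\pi$, and let $A$ be the set of all chosen indices. Then $\mathbb P(j\in A)\le C/p$ for every $j$.

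Let the first column of $B$ be $b=\omega_\pi/\|\omega\|$, and let the others be the $r-1$ additional coordinate vectors. Take $g_j=0$ for $j\ge2$ and, with a uniformly random sign,
$$g_1(z)=\pm\lambda\cos(\|\omega\|z_1+\phi),\qquad\lambda=\tfrac\eta2(1+\|\omega\|)^{-\beta}.$$
These parameters belong to $\mathcal N_\eta$. Let $R_\alpha^2$ be the conditional mean of $d^2$ over the indices, the sign and the noise.

Put $\zeta_i=\cos(\omega_\pi^\top x_i+\phi)$. The first column of $T^\top Y$ is
$$m=b+Gb\pm\lambda T^\top\zeta+T^\top Ee_1.$$
It satisfies $\|Qm\|\le d\|m\|$. Let $m_A$ be its restriction to $A$. We claim that
$$|v_\pi^\top m|\le2d\,\|m_A\|.\tag{7}$$
For $d>1/2$, this holds because $v_\pi$ is a unit vector supported in $A$. For $d\le1/2$, we have $\|m\|\le2\|B^\top m\|\le2\|m_A\|$, and $v_\pi\perp\mathcal S(B)$ gives the claim.

Next,
$$\|Gb\|^2\le\sum_{j\in A}\|Ge_j\|^2,\qquad\|(T^\top\zeta)_A\|^2\le n\sum_{j\in A}\|Te_j\|^2.$$
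Thus $(\mathbb E\|m_A\|^2)^{1/2}\le C(1+\nu+\lambda\nu\sqrt{n/p})$. On the other hand, averaging $|v_\pi^\top m|$ over the sign gives at least $\lambda|v_\pi^\top T^\top\zeta|$. By (7) and the Cauchy–Schwarz inequality,
$$\mathbb E_\pi|v_\pi^\top T^\top\zeta|\le CR_\alpha\big\{(1+\|\omega\|)^\beta(1+\nu)+\nu\sqrt{n/p}\big\}.\tag{8}$$

**Step 3: combination.** Let $\widehat\vartheta^2=(np)^{-1}\sum_i\|x_i-W(x_i)\|^2$. Since $\gamma=1$,
$$1=\frac1p\sum_it_i^\top x_i=\frac1p\sum_it_i^\top\{x_i-W(x_i)\}+\int\mathbb E_\pi(v_\pi^\top T^\top\zeta)\,d\mu.$$
The first term on the right is at most $\nu\sqrt{n/p}\,\widehat\vartheta$. Insert (8) and multiply by $\Delta$. By (6), $\Delta\nu\le R_0/\sqrt r\le1$, so
$$\Delta\le\sqrt{\frac n{rp}}\,R_0\Big(\widehat\vartheta+C\int R_\alpha\,d\mu\Big)+C\int(1+\|\omega\|)^\beta R_\alpha\,d\mu.$$
This inequality is trivial when $\Delta\le0$, so it always holds.

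None of our priors depends on $(X,T)$. Hence $\mathbb ER_0^2\le R^2$ and $\mathbb ER_\alpha^2\le R^2$. Moreover $\mathbb E\widehat\vartheta^2=\vartheta^2$. Taking expectations and applying the Cauchy–Schwarz inequality proves (3). ∎

### A.3 Proof of Theorem 1

**The two expressions for $\mathcal I$.** When the scores exist, $\mathbb E\partial_ju=\mathbb E(s_ju)$ for $u\in C_c^\infty(\mathbb R^p)$. These functions are dense in $L^2$ of the design law, so
$$\mathbb Es_j^2=\sup_u(\mathbb E\partial_ju)^2/\mathbb Eu^2.$$
The supremum cannot decrease when coordinates are added, as is seen by multiplying $u$ by wide cutoffs in the new coordinates. It is therefore at most $\mathcal I$, and it tends to $\mathcal I$ as the distance from $j$ to both ends of the block grows. Averaging over $j$ gives $\mathbb E\|s\|^2/p\to\mathcal I$.

**Part 1.** Fix $u$ as in (4) and $u_0\in C_c^\infty(\mathbb R)$. On variables $(s,z_{-K},\dots,z_K)$, define a field $w$ with two nonzero components:

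- its $s$-component is $u_0(s)\,\partial_0u(z)$;
- its $z_0$-component is $-u_0'(s)\,u(z)$.

This field is divergence-free.

Let $\pi=(j,l-K,\dots,l+K)$ be uniform among such tuples with distinct entries in $\{1,\dots,p\}$. It satisfies the hypothesis of Proposition 1 for large $p$. Write $x_{[l]}$ for the window centered at $l$. For $K<j\le p-K$,
$$W_j=u_0(x_j)\,\frac1p\sum_{l=K+1}^{p-K}\partial_0u(x_{[l]})-u(x_{[j]})\,\frac1p\sum_{l=1}^pu_0'(x_l)+O(1/p).$$
The other $2K$ components are bounded. By the ergodic theorem,
$$\vartheta\to\vartheta_\infty=\|x_0-u_0(x_0)+u(x_{[0]})\,\mathbb Eu_0'(x_0)\|_{L^2}.$$

Take any sequence of estimators, and any subsequence along which $nR^2/p$ has a finite limit $\Lambda$. Then $R\to0$, while $w$ is fixed. So (3) gives $\Lambda\vartheta_\infty^2\ge r$.

Now let $u_0(s)=s\chi(s/a)$, where $\chi$ is a smooth cutoff equal to one near zero, and let $a\to\infty$. By dominated convergence, $\vartheta_\infty^2\to\mathbb Eu^2$. Taking the infimum over $u$ gives $\Lambda\ge r\mathcal I$. In particular, no finite limit exists if $\mathcal I=\infty$.

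**Part 2.** By independence,
$$\mathbb E\|s\|^2=p\mathcal I,\qquad\mathbb E\|s\|^2\|B^\top x\|^2=r(p-1)\mathcal I+r\,\mathbb E(s_1^2x_1^2).\tag{9}$$
Stein's identity gives $\mathbb E\{s(x)f(B^\top x)\}=B\,\mathbb E\nabla f(B^\top x)$. Lemma 2 with $t=s$ and $b=0$ proves the first bound.

For the second bound we use the instrumental-variable form of Stoker (1986). Let $S$ have rows $s(x_i)^\top$, and put $\widehat G=S^\top X/n$, so that $\mathbb E\widehat G=I$. Take $T^\top=\widehat G^{-1}S^\top/n$, or any nonzero matrix if $\widehat G$ is singular.

The vector $(s(x),x)$ is sub-Gaussian with a norm free of $p$. By the sub-Gaussian covariance bound (Vershynin, 2012, Remark 5.40), for fixed $a\in(0,1)$ and large $n/p$,
$$\mathbb P(\|\widehat G-I\|_{\rm op}>a)\le2e^{-c'n}=o(p/n),$$
where $c'$ depends on $a$ and the marginal law.

Keep the first $r$ responses. Let $J$ have columns $\mathbb E\nabla g_j(B^\top x)$, so $\|J\|_{\rm op}\le r\eta$. Let $Z=S^\top(Y-XB)/n-BJ$. Then
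$$T^\top Y=B(I+J)+\widehat G^{-1}\{(I-\widehat G)BJ+Z\}.$$
Both $Z$ and $(I-\widehat G)B$ are centered sample averages. By (9),
$$\mathbb E\|Z\|_F^2\le(1+\eta^2)\frac{r\mathcal Ip}n,\qquad\mathbb E\|(I-\widehat G)B\|_F^2\le\{1+o(1)\}\frac{r\mathcal Ip}n.$$
The last assertion of Lemma 1 now yields
$$\limsup\frac np\sup_{\mathcal N_\eta}\mathbb Ed^2\le r\mathcal I\left\{\frac{\sqrt{1+\eta^2}+r\eta}{(1-a)(1-r\eta)}\right\}^2.$$
Let $a\to0$. ∎

### A.4 Proof of Theorem 2

#### A.4.1 Lower Bound

**The field.** Fix an even $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$. Let $u_0\in C_c^\infty(\mathbb R)$ equal the identity on $[-1,1]$. For $m\ge1$, let
$$u_m(s)=\chi\{2^m(s-1)\}-\chi\{2^m(s+1)\}.$$
Under the uniform law on $[-1,1]$, the functions $\xi_m=u_m'-1$ have mean zero, and $\xi_0=0$. For $m\le m'$, bounding one factor in $L^\infty$ and the other in $L^1$ gives
$$|\mathbb Eu_mu_{m'}|\le C2^{-m'},\qquad|\mathbb E\xi_m\xi_{m'}|\le C2^m.\tag{10}$$

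Take integers $0\le m_1\le m_2\le\log_2p$, and write $H=2^{-m_1}$ and $h=2^{-m_2}$. Put
$$\varphi_m=3u_0'-u_m'-u_{m+1}'\quad(m<m_1),\qquad\varphi_m=u_0'\quad(m\ge m_1).$$
Define on $\mathbb R^3$
$$w(x_1,x_2,x_3)=\sum_{0\le m<m_2}\varphi_m(x_3)\,\big(u_m(x_1)u_{m+1}'(x_2),\ -u_m'(x_1)u_{m+1}(x_2),\ 0\big).$$
Each summand is divergence-free. By scaling, $|u_m|_s\le C2^{ms}$ and $|u_m'|_s\le C2^{m(s+1)}$. Using $(1+\|\omega\|)^s\le C\sum_l(1+|\omega_l|)^s$, we obtain
$$|w|_s\le C(h^{-s-1}+H^{-s-2}),\qquad s\in\{0,\beta\}.\tag{11}$$

**Its residual.** Let $\pi$ be a uniform triple of distinct indices, and fix $j$. Let $[\varphi,\varphi']$ denote the average of $\varphi(x_l)\varphi'(x_{l'})$ over distinct $l,l'\ne j$, for any two functions $\varphi,\varphi'$. Let $\bar\xi_m$ be the average of $\xi_m(x_l)$ over $l\ne j$. Abbreviate $u_m(x_j)$ to $u_m$ outside brackets. Then
$$W_j=\sum_{m<m_2}\big(u_m[u_{m+1}',\varphi_m]-u_{m+1}[u_m',\varphi_m]\big).$$

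For $m\ge m_1$, we have $\varphi_m=1$ on $[-1,1]$, and the two brackets equal $1+\bar\xi_{m+1}$ and $1+\bar\xi_m$.

For $m<m_1$, we have $\varphi_m=1-\xi_m-\xi_{m+1}$ on $[-1,1]$. The brackets then equal $1-\bar\xi_m-U_m$ and $1-\bar\xi_{m+1}-\widetilde U_m$, where
$$U_m=[\xi_{m+1},\xi_m+\xi_{m+1}],\qquad \widetilde U_m=[\xi_m,\xi_m+\xi_{m+1}].$$
The constant terms telescope, and so do the linear terms with $m<m_1$. Since $x_j=u_0$ and $\bar\xi_0=0$,
$$x_j-W_j=u_{m_2}-u_{m_1}\bar\xi_{m_1}+\sum_{m_1\le m<m_2}(u_{m+1}\bar\xi_m-u_m\bar\xi_{m+1})+\sum_{m<m_1}(u_mU_m-u_{m+1}\widetilde U_m).$$

We bound these terms using (10) and the independence of $x_j$ from the averages.

- The first two terms have second moments at most $Ch$ and $C/p$.
- In the first sum, the summands with indices $m$ and $m'$ have inner product at most $C2^{-|m-m'|}/p$ in absolute value. The sum has second moment at most $C(m_2-m_1)/p$.
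- The variables $U_m$ and $\widetilde U_m$ are degenerate U-statistics of order two, with $L^2$ norms at most $C2^m/p$. The last sum therefore has $L^2$ norm at most $C\sum_{m<m_1}2^{m/2}/p\le Cp^{-1/2}$.

As $h\ge1/p$, we conclude that
$$\vartheta^2\le C\{h+p^{-1}\log_2(H/h)\}.\tag{12}$$

**Choice of scales.** Let $R$ be the maximal root mean squared error of a Stein-type estimator on $\mathcal N_\eta$, and let $K_0$ be a large constant. If $R\ge1/K_0$, the lower bound holds because $\rho_{n,p}\le1$. Otherwise, let $h$ and $H$ be the smallest numbers of the form $2^{-m}$ such that
$$h\ge\max\{p^{-1},(K_0R)^{1/(\beta+1)}\},\qquad H\ge\max\{p^{-1},(K_0R)^{1/(\beta+2)}\}.$$
By (11) and $\beta\ge2$,
$$R(1+|w|_\beta)\le C/K_0,\qquad R|w|_0\le CR^{\beta/(\beta+2)}\le C\sqrt h.$$
For large $K_0$ and $p_0$, inequalities (3) and (12) give
$$\frac pn\le CR^2\Big\{R^{1/(\beta+1)}+\frac1p\ln\big(e+pR^{1/(\beta+2)}\big)\Big\}.$$

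If the first term in braces is the larger, then $R\ge c(p/n)^{(\beta+1)/(2\beta+3)}$. Otherwise $R^2\ln(e+pR^{1/(\beta+2)})\ge cp^2/n$. In that case, either $R\ge p/\sqrt n$, or the logarithm is at most $C\ln(e+p^{2\beta+6}/n)$. Every case gives $R\ge c\rho_{n,p}$.

#### A.4.2 Upper Bound

We apply Lemma 2. For every field used below, $\|t\|^2$ depends only on $|x_1|,\dots,|x_p|$. Averaging over the signs of the coordinates gives $\mathbb E\|t\|^2\|B^\top x\|^2\le r\,\mathbb E\|t\|^2$. We may therefore take $V=(1+r)\mathbb E\|t\|^2$.

**Bias identities.** Fix a link $f$. Let $a_j=B^\top e_j$, so that $\|a_j\|\le1$ and $\sum_j\|a_j\|^2=r$. For a set $S$ of coordinates, let $P_S$ be the coordinate projection, and put
$$D_S=\mathbb E\Big\{\prod_{j\in S}\delta_h(x_j)\,\nabla f(B^\top x)\Big\},\qquad\Sigma_S=B^\top(I-P_S)B.$$
Since $1+\delta_h(\pm1)=0$, integration by parts in $x_j$ gives
$$\mathbb E(t^{0,h}f)=BD_\emptyset+\sum_{|S|=1}P_SBD_S,\qquad\mathbb E(t^{1,h}f)=B\sum_{|S|\le1}D_S+\sum_{|S|=2}P_SBD_S.\tag{13}$$

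**Bias bounds.** Let $|S|\in\{1,2\}$. Since $\mathbb E|\delta_h|\le Ch$, we have the crude bound $\|D_S\|\le Ch^{|S|}$. For a finer bound, consider
$$\varphi(\zeta)=\mathbb E\Big\{\prod_{j\in S}\delta_h(x_j)\,f\Big(\zeta+\sum_{j\in S}a_jx_j\Big)\Big\}.$$
For any $l\in S$, expand $f$ in $x_l$ at the two endpoints $\pm1$. The vanishing moments of $\psi$ remove the Taylor polynomials, so $\|\varphi\|_\infty\le Ch^{|S|}(h\|a_l\|)^\beta$.

The vector $\zeta=\sum_{j\notin S}a_jx_j$ is log-concave with covariance $\Sigma_S/3$, and $D_S=\mathbb E\nabla\varphi(\zeta)$. Also $QP_SB=-Q(I-P_S)B$. Lemma 3(a) and $\beta\ge2$ give
$$\|QP_SBD_S\|\le\|\Sigma_S^{1/2}D_S\|\le Ch^{\beta+|S|}\min_{l\in S}\|a_l\|^2.\tag{14}$$

Call $j$ *heavy* if $\|a_j\|^2>1/4$. There are at most $4r$ heavy indices. Fix a size $k\in\{1,2\}$ and consider $\sum_{|S|=k}QP_SBD_S$.

- By (14), the sets containing a heavy index contribute at most $Ch^{\beta+k}$ in total.
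- For every other set, $\Sigma_S\succeq I/2$, so the right side of (14) also bounds $\|D_S\|$, up to a constant. Over these sets, the $j$-th coordinate of $\sum_SP_SBD_S$ is $a_j^\top\sum_{S\ni j}D_S$. Its absolute value is at most $Ch^{\beta+k}\|a_j\|$.

Together with (13), this yields
$$\|Q\,\mathbb E(t^{0,h}f)\|\le Ch^{\beta+1},\qquad\|Q\,\mathbb E(t^{1,h}f)\|\le Ch^{\beta+2}.\tag{15}$$
Using the crude bound for heavy indices and (14) for the others gives $\sum_j\|D_{\{j\}}\|\le Ch$. The crude bound, applied coordinate by coordinate, also gives $\|\sum_{|S|=2}P_SBD_S\|\le Cph^2$. So the left side of (5) is at most $Ch$ for $t^{0,h}$, and at most $C(h+ph^2)$ for $t^{1,h}$.

**Case 1: any $n\ge p$.** Use $t^{0,h}$ with $h=(p/n)^{1/(2\beta+3)}$. Then $\mathbb E\|t\|^2\le Cp/h$. If $h$ is below a small constant, Lemma 2 and (15) give error at most $C(p/n)^{(\beta+1)/(2\beta+3)}$. Otherwise this bound follows from $d\le\sqrt r$.

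For $n<p^{\beta+5}$, the ratio of the first term in $\rho_{n,p}$ to the second is at most $Cp^{-(\beta-1)/(4\beta+6)}\sqrt{\ln p}\le C$. It remains to attain the second term for $n\ge p^{\beta+5}$.

**Case 2: $p^{\beta+5}\le n\le p^{2\beta+6}$.** Put
$$H=(p/\sqrt n)^{1/(\beta+2)},\qquad N=1+\lfloor\log_2(pH)\rfloor\asymp\ln(e+p^{2\beta+6}/n).$$
Let $h_m=2^{-m}H$ for $0\le m<N$, so that $h_m\ge1/p$, and use $t=N^{-1}\sum_mt^{1,h_m}$.

Since $pH^2\le p^{-1/(\beta+2)}$, condition (5) holds for large $p_0$. By (15), we may take $b=CH^{\beta+2}/N=Cp/(N\sqrt n)$.

Write $\delta_m=\delta_{h_m}$. These functions have mean zero. For $m\le m'$, they satisfy $|\mathbb E\delta_m'\delta_{m'}'|\le C/h_m$ and $|\mathbb E\delta_m\delta_{m'}|\le Ch_{m'}$. Therefore
$$N^2\,\mathbb Et_j^2=\mathbb E\Big(\sum_m\delta_m'\Big)^2+(p-1)\sum_{m,m'}\mathbb E(\delta_m'\delta_{m'}')\,\mathbb E(\delta_m\delta_{m'})\le Cp+Cp\sum_{m,m'}2^{-|m-m'|}\le CpN.$$
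Thus $V\le Cp^2/N$, and the error is at most $Cp/\sqrt{nN}$.

**Case 3: $n>p^{2\beta+6}$.** Use $t^{\infty,h}$ with $h=c/p$, and put $\Lambda=\prod_l\{1+\delta_h(x_l)\}$. Integration by parts gives $\mathbb E(tf)=B\,\mathbb E(\Lambda\nabla f)$, so $b=0$. Since $\mathbb E(\Lambda-1)^2\le e^{Cph}-1$, condition (5) holds for small $c$. Finally, $\mathbb E\|t\|^2\le C(p/h)e^{Cph}\le Cp^2$. The error is at most $Cp/\sqrt n$. ∎

### A.5 Proof of Theorem 3

Constants in this proof depend only on $r$. Fix a frame $A$. We have $A^\top\widetilde x=0$ and $\Gamma\preceq I$. By Lemma 3(b), $v^\top\Gamma v\ge c$ for every unit vector $v\perp\mathcal S(A)$.

Since $\mathbb E\widetilde xx^\top=\Gamma$, it follows that $\mathbb E\{t_A(x)x^\top\}=I$. Write $g=(g_1,\dots,g_r)^\top$. As $\widetilde x$ is orthogonal to every function of $A^\top x$,
$$\mathbb E\{t_A(x)y^\top\}=B+AJ+\Gamma^+\mathbb E\big[\widetilde x\{g(B^\top x)-g(B^\top AA^\top x)\}^\top\big],$$
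where $J=\tau^{-1}\mathbb E\{A^\top x\,g(B^\top x)^\top\}$ has norm at most $C\eta$.

The last term has Frobenius norm at most $C\eta\,d(A,B)$, by the Cauchy–Schwarz inequality and the Lipschitz bound on $g$. Hence $\mathbb E\{t_A(x)y^\top\}$ lies within $C\eta\,d(A,B)$ of $B(I+B^\top AJ)$. For small $\eta_0$, the $r$-th singular value of the latter matrix is at least $1/2$.

One-dimensional log-concave marginals with bounded variance have bounded fourth moments. So $\mathbb E\|t_A\|^4\le Cp^2$ and $\mathbb E\|y\|^4\le C$, which gives $\mathbb E\|t_A\|^2\|y\|^2\le Cp$. By Lemma 1 and for small $\eta_0$, the update $A'$ from a fresh batch of size $m$ satisfies
$$\{\mathbb Ed^2(A',B)\}^{1/2}\le\tfrac14\{\mathbb Ed^2(A,B)\}^{1/2}+C\sqrt{p/m}.$$
With $K=\lfloor\log_2(n/p)\rfloor$, the final error is at most
$$4^{-K}\sqrt r+C\sum_{k=1}^K4^{1-k}2^{k/2}\sqrt{p/n}\le C\sqrt{p/n}.\qquad∎$$

### A.6 Proofs of Lemmas in the Appendix

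**Proof of Lemma 1.** Let $\widehat Q=I-\widehat B\widehat B^\top$. Then
$$\sigma_r(J)\,d(\widehat B,B)\le\|\widehat QBJ\|_F\le\|\widehat Q\widehat M\|_F+\|\widehat M-BJ\|_F.$$
By the Eckart–Young theorem, $\|\widehat Q\widehat M\|_F\le\|\widehat M-BJ\|_F$. This term vanishes if $\widehat M$ has rank at most $r$. ∎

**Proof of Lemma 2.** Let $\widehat M=n^{-1}\sum_it(x_i)y_i^\top$ and $J=B^\top\mathbb E\widehat M$. By (5), $\|J-M_1\|_F\le(\kappa/2)\sqrt{q/r}$, so $\sigma_r(J)\ge(\kappa/2)\sqrt{q/r}$.

Since $\mathbb E(y_j^2\mid x)\le C(1+\|B^\top x\|^2)$, the bias–variance decomposition gives
$$\mathbb E\|\widehat M-BJ\|_F^2\le qb^2+CqV/n.$$
Now apply Lemma 1. If all weights vanish, then $\widehat M=0$ and every frame is a valid choice of $\operatorname{SVD}_r(\widehat M)$. The replacement therefore does not affect the bound. ∎

**Proof of Lemma 3.** Every isotropic log-concave density on $\mathbb R^k$ is bounded by $C_ke^{-c_k\|z\|}$ (Kim and Samworth, 2016, Theorem 2).

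(a) Write $\zeta=\Sigma^{1/2}\xi$, with $\xi$ isotropic on the range of $\Sigma$. Let $v$ be a unit vector in that range. On each line parallel to $v$, the density of $\xi$ is unimodal, so its total variation is twice its supremum. Integrate by parts along these lines, and then integrate the envelope over $v^\perp$. This gives $|v^\top\Sigma^{1/2}\mathbb E\nabla\varphi(\zeta)|\le C_r\|\varphi\|_\infty$.

(b) The envelope gives $\mathbb P\{|\zeta-\mathbb E(\zeta\mid z)|\le a\}\le C_ra$ for every $a>0$. Taking $a=1/(2C_r)$ gives $\mathbb E\operatorname{Var}(\zeta\mid z)\ge a^2/2$. ∎
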